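# Pessimistic Multi-Leader-Common-Follower Games without a Potential: Approximate Mixed Solutions under a Common Index and Definable Data

Claude

*Autonomous unpublished manuscript*

We study two-stage games in which $k$ pessimistic leaders with compact strategy sets face one common follower. We assume that the follower enters the leaders' continuous costs through a *common index*, such as a market price, which each leader multiplies by a nonnegative weight depending on his own strategy. The rest of the interaction is arbitrary. If the strategy sets, the index and the follower's problem are definable in an o-minimal structure, for instance semialgebraic, then approximate pessimistic solutions in mixed strategies exist for every precision. So do *mixed viscosity solutions*, defined through approximate equilibria of the regularized games. No potential, convexity or genericity is required. Existence may fail for a convex $C^\infty$ follower that is not definable. For three or more leaders with semialgebraic costs that everywhere depend on the follower, a common index is also necessary for existence to persist under changes of the follower, of the strategy sets and of the follower-independent costs.

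Keywords: Two-stage game, pessimistic behavior, discontinuous game, approximate equilibrium, viscosity solution, o-minimal structure.

2020 Mathematics Subject Classification: 91A65, 91A10, 91A14, 49J53, 03C64.

## 1. Introduction

This paper concerns Multi-Leader-Common-Follower games, CF games for short. In such a game $k$ leaders move simultaneously, and then one follower solves an optimization problem depending on their choices. A pessimistic leader evaluates a strategy profile by the optimal response that is worst for him. The resulting costs are in general neither convex nor lower semicontinuous. Pure solutions may fail to exist even when the response is unique [17], and discontinuous games may lack even approximate equilibria in mixed strategies [22], [25]. The closest existence results known to us are of three kinds:

- ▷ Results based on a potential [16]. These include the quasi-potential games of Kulkarni and Shanbhag [11] and the weighted potential CF games of Lignola and Morgan [13], whose costs are $L_i=\beta_i\Pi(\boldsymbol x,y)+\Psi_i(\boldsymbol x_{-i})$. Approximate and viscosity solutions for the latter class are introduced in [13]; see [14] for several followers.
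- ▷ Results on mixed or approximate equilibria of normal form games. They assume continuity [8], or security conditions which have to be checked on the discontinuous costs [19], [18], [2].
- ▷ Results which change the problem, by letting the tie-breaking rule be part of the solution [21] or by going beyond countably additive strategies [10].

We show that the potential can be dropped, as long as the leaders agree about the follower. We consider costs
$$L_i(\boldsymbol x,y)=\beta_i(x_i)\,\Pi(\boldsymbol x,y)+\Psi_i(\boldsymbol x),\qquad \beta_i\ge0,$$
where $\Psi_i$ is any continuous function of the *whole* profile. This class contains the weighted potential CF games with continuous costs, all continuous normal form games, and the quantity-setting oligopolies with several leaders.

Section 2 contains the setting and two lemmas. In Section 3 we prove that these games have approximate mixed pessimistic solutions of every precision, and mixed viscosity solutions, when the compact strategy sets, $\Pi$ and the follower's problem are definable. This follows from a result on normal form games, Theorem 3.3: approximate mixed equilibria survive the addition to a continuous game of any bounded, definable, upper semicontinuous common cost. The proof applies Brouwer's theorem to a map along which the common cost is almost a Lyapunov function. Definability, used in game theory for another purpose in [3], allows this map to act on a finite-dimensional set.

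The last two sections examine the hypotheses. In Section 4 we prove that, for $k\geq3$ and under a nondegeneracy condition, the class is the largest one in which existence is robust to changes of the follower, of the strategy sets and of the terms $\Psi_i$. In Section 5 we show that existence, which holds for every real analytic follower on a box, fails for a $C^\infty$ one.

## 2. Setting and preliminary results

Let $k\ge2$. The sets $H_i\subseteq\mathbb R^{m_i}$ and $Y\subseteq\mathbb R^h$ are nonempty and compact, and $H=\prod_iH_i$. Throughout the paper, the costs $L_1,\dots,L_k$ of the leaders and the cost $F$ of the follower are continuous on $H\times Y$, and the constraint map $K:H\rightrightarrows Y$ is closed, lower semicontinuous and nonempty-valued. For $\varepsilon\ge0$ we set
$$\mathcal M^\varepsilon(\boldsymbol x)=\Big\{y\in K(\boldsymbol x):F(\boldsymbol x,y)\le\min_{K(\boldsymbol x)}F(\boldsymbol x,\cdot)+\varepsilon\Big\},\qquad \mathscr P_i^\varepsilon(\boldsymbol x)=\max_{y\in\mathcal M^\varepsilon(\boldsymbol x)}L_i(\boldsymbol x,y),$$
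and we write $\mathcal M$ and $\mathscr P_i$ when $\varepsilon=0$. The maps $\mathcal M^\varepsilon$ are closed, so the maximum of a continuous function over them is upper semicontinuous [1]. By compactness, $\mathscr P_i^\varepsilon$ decreases pointwise to $\mathscr P_i$ as $\varepsilon\downarrow0$.

A *mixed profile* $\sigma$ is a product of Borel probability measures $\sigma_i$ on $H_i$, and costs are extended to mixed profiles by integration. We call $\sigma$ a *$\delta$-equilibrium* of the game with costs $G_1,\dots,G_k$ if
$$G_i(\sigma)\le\inf_{x_i\in H_i}G_i(x_i,\sigma_{-i})+\delta\qquad\text{for } i=1,\dots,k.$$
A CF game is *approximately solvable* if $(\mathscr P_1,\dots,\mathscr P_k)$ has a $\delta$-equilibrium for every $\delta>0$. We denote by $\Delta(T)$ the set of finitely supported probability measures on a set $T$. In Sections 2 and 3, $\|\cdot\|$ is the maximum norm.

We fix an o-minimal structure on the real field [6], [7]. A set is *definable* if it belongs to the structure, and a map is definable if its graph is. Semialgebraic sets are always definable. In the structure $\mathbb R_{\rm an}$, so is the restriction to a compact box of any function that is analytic near the box. Definability is preserved by first-order formulas, and hence by partial maximization and minimization. We need the following known facts.

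**Proposition 2.1.**

(1) *Given a compact definable set $Z$ and finitely many closed definable subsets, there is a definable homeomorphism of $Z$ onto a finite simplicial complex which maps these subsets onto subcomplexes.*

(2) *For a definable family of continuous functions $[0,1]\to[0,1]$ there is $V$ such that each member is piecewise monotone with at most $V$ pieces, and so has total variation at most $V$.*

(3) *For a definable family $\mathcal A$ of sets and $\eta>0$ there is $M$ such that every finitely supported probability measure $\mu$ has points $w_1,\dots,w_M$ in its support with*
$$\big|\mu(A)-\#\{j:w_j\in A\}/M\big|\le\eta\qquad\forall A\in\mathcal A.$$

**Proof.** Point (1) is the triangulation theorem [6, Ch. 8]. Point (2) is the uniform version of the monotonicity theorem [6, Ch. 3]. A definable family has finite Vapnik-Chervonenkis dimension [12], [6, Ch. 5], so (3) follows from [24]. □

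Let $Q=[0,1]^m$. A *marginal slice* of $g\in C(Q)$ is a function
$$t\in[0,1]\mapsto\min_{u^{l+1},\dots,u^m}g(u^1,\dots,u^{l-1},t,u^{l+1},\dots,u^m),$$
where $l$ and $u^1,\dots,u^{l-1}$ are fixed. An almost minimum point of $g$ cannot be selected continuously in $g$. The first lemma selects continuously a fixed number of points that are almost minimal on average.

**Lemma 2.2.** *Let $\eta,V>0$. There are $n\in\mathbb N$ and continuous maps $\zeta_1,\dots,\zeta_n:C(Q)\to Q$ such that*
$$\frac1n\sum_{j=1}^n g(\zeta_j(g))\le\min_Q g+4m\eta \tag{1}$$
*whenever every marginal slice of $g$ is within uniform distance $\eta$ of a function of total variation at most $V$.*

**Proof.** Fix an integer $N\ge V/\eta$, and let first $m=1$. Consider the probability measure on $[0,1]$ with density proportional to $(\min g+\eta-g)_+$. Let $q$ be its left-continuous quantile function, with $q(0)=0$, and set
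$$t_j(g)=N\int_{(j-1)/N}^{j/N}q(s)\,ds,\qquad j=1,\dots,N.$$
The density depends continuously on $g$, and the $L^1$ distance between two quantile functions equals the one between the distribution functions. Hence each $t_j$ is continuous.

The point $t_j(g)$ lies in $I_j=[q((j-1)/N),q(j/N)]$. The right endpoint of $I_j$ belongs to the support of the measure, where $g\le\min g+\eta$. If $\tilde g$ is within $\eta$ of $g$ and has variation at most $V$, then
$$g(t_j(g))\le\min g+3\eta+\operatorname{Var}(\tilde g;I_j).$$
The intervals $I_j$ do not overlap, so the average over $j$ is at most $\min g+4\eta$.

For general $m$, choose the coordinates one after another. Once $u^1,\dots,u^{l-1}$ are chosen, apply $t_1,\dots,t_N$ to the corresponding marginal slice to obtain $N$ values of $u^l$. This gives $n=N^m$ points depending continuously on $g$. The minimum of the first slice is $\min g$, and the minimum of each later slice is the value of the preceding one at the chosen point. So each of the $m$ steps loses at most $4\eta$ on average. □

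The second lemma moves points away from the discontinuities of an upper semicontinuous function. It adapts the standard deformation of an open union of simplices onto a compact core. The essential point is that $r$ does not depend on the majorants.

**Lemma 2.3.** *Let $Z$ be a cube, let $f_1,\dots,f_J:Z\to[0,1]$ be definable and upper semicontinuous, and let $\eta>0$. There is $r>0$ with the following property. For all continuous $\hat f_j:Z\to[0,1]$ with $\hat f_j\ge f_j$, there is a continuous map $\rho:Z\to Z$ such that*
$$f_j(z')\le\hat f_j(z)+2\eta\qquad\text{for all } j \text{ and all } z,z'\in Z\text{ with }\|z'-\rho(z)\|\le r. \tag{2}$$

**Proof.** Triangulate $Z$ so that the closed sets $D_{j,l}=\{f_j\ge l\eta\}$, $1\le l\le\lceil1/\eta\rceil+1$, are subcomplexes. After a barycentric subdivision, each of them contains every simplex whose vertices it contains. Let $t_v(z)$ be the barycentric coordinate of $z$ at the vertex $v$. At most $d=\dim Z+1$ of these coordinates are nonzero. The continuous function
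$$e_{j,l}(z)=\max\{t_v(z):v\notin D_{j,l}\}\qquad(\max\emptyset=0)$$
vanishes exactly on $D_{j,l}$. Choose $r>0$ so that, for all $j$ and $l$, no point of $D_{j,l}$ is within distance $r$ of the compact set $\{e_{j,l}\ge1/d\}$.

Now let the $\hat f_j$ be given. The compact set $E_{j,l}=\{\hat f_j\le(l-1)\eta\}$ is disjoint from $D_{j,l}$. Hence there is $\theta>0$ with $e_{j,l}\ge\theta$ on $E_{j,l}$ for all $j,l$. Let $\rho(z)$ be the point with barycentric coordinates
$$\min\{t_v(z),\theta\}\Big/\sum_w\min\{t_w(z),\theta\}.$$
The map $\rho$ is continuous, and the denominator is at most $d\theta$. If $z\in E_{j,l}$, then $e_{j,l}(\rho(z))\ge1/d$, so $f_j(z')<l\eta$ whenever $\|z'-\rho(z)\|\le r$. Taking the least $l$ with $z\in E_{j,l}$ gives (2). □

## 3. Common-index CF games: approximate and viscosity solutions

**Definition 3.1.** The leaders have a *common index* if there are continuous functions $\Pi:H\times Y\to\mathbb R$, $\beta_i:H_i\to[0,+\infty[$ and $\Psi_i:H\to\mathbb R$ such that
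$$L_i(\boldsymbol x,y)=\beta_i(x_i)\,\Pi(\boldsymbol x,y)+\Psi_i(\boldsymbol x),\qquad i=1,\dots,k. \tag{3}$$

**Example 3.2.** (a) The weighted potential CF games of [13, Proposition 3.6] correspond to positive constants $\beta_i$ and to functions $\Psi_i$ independent of $x_i$. In [13, Example 3.10], whose data are polynomial, the first leader has no best reply to any mixed strategy. So exact equilibria cannot be expected.

(b) Every continuous normal form game is obtained with $\Pi=0$. The case $\Psi_1=-\Psi_2=(x_1-x_2)^2$ on $[0,1]^2$ shows that pure approximate equilibria cannot be expected either.

(c) Let the leaders choose quantities $x_i\ge0$, as in [20], and sell at a common price $p(\boldsymbol x,y)$. Their costs $L_i=c_i(x_i)-x_i\,p(\boldsymbol x,y)$ satisfy (3) with $\Pi=-p$ and $\beta_i(x_i)=x_i$. The follower's problem may be nonconvex and may include entry or other discrete decisions. □

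Our main result is stated first for normal form games.

**Theorem 3.3.** *Assume that:*

(i) *the sets $H_i$ are compact and definable;*

(ii) *the function $\Phi:H\to\mathbb R$ is bounded, definable and upper semicontinuous;*

(iii) *the functions $\beta_i:H_i\to[0,+\infty[$ and $\Psi_i:H\to\mathbb R$ are continuous.*

*Then, for every $\delta>0$, the game with costs $G_i(\boldsymbol x)=\beta_i(x_i)\Phi(\boldsymbol x)+\Psi_i(\boldsymbol x)$ has a finitely supported $\delta$-equilibrium.*

We prepare the proof by splitting a strategy into a coarse label and a fine position. An affine change of $\Phi$ can be absorbed in $\beta_i$ and $\Psi_i$, so we assume $0\le\Phi\le1$.

Let $m=\max_i m_i$ and $Q=[0,1]^m$. A simplex of dimension at most $m$ is a continuous semialgebraic image of $Q$. By Proposition 2.1(1) and subdivision, $H_i$ is therefore a finite union of sets $h_{i,a}(Q)$, $a\in C_i$, of arbitrarily small diameter, with $h_{i,a}$ continuous and definable. For $c\in\prod_iC_i$ and $\boldsymbol u\in Q^k$, put
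$$\Phi_c(\boldsymbol u)=\Phi\big(h_{1,c_1}(u_1),\dots,h_{k,c_k}(u_k)\big).$$
By uniform continuity, we may replace $\beta_i$ and $\Psi_i$ by constants $b_{i,c_i}\ge0$ and $\psi_i(c)$ at an error of at most $\delta/3$ in each cost. It is then enough to find a finitely supported $\delta/3$-equilibrium of the game with strategy sets $C_i\times Q$ and costs
$$b_{i,c_i}\Phi_c(\boldsymbol u)+\psi_i(c). \tag{4}$$

Let $A=\{(i,a):1\le i\le k,\ a\in C_i\}$ and $\Theta=\prod_i\Delta(C_i)$. We write a finitely supported profile as $(p,\nu)\in\Theta\times\Delta(Q)^A$: leader $i$ draws a label $a$ from $p_i$ and then a position from $\nu_{i,a}$. The expected common cost is
$$W(p,\nu)=\sum_c\Big(\prod_ip_{i,c_i}\Big)\int\Phi_c\,d(\nu_{1,c_1}\otimes\dots\otimes\nu_{k,c_k}).$$
Let $g_{i,a}(u)=g_{i,a}(u;p,\nu)$ be the expected common cost when leader $i$ deviates to $(a,u)$. It does not depend on the strategy of leader $i$ in $(p,\nu)$, and
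$$W(p,\nu)=\sum_{a\in C_i}p_{i,a}\int g_{i,a}\,d\nu_{i,a}\qquad\text{for each }i. \tag{5}$$

The difficulty is that best replies to a finite grid may lie outside the grid, however fine it is. The next proposition brings them back to one fixed grid, continuously, without changing $p$ and almost without increasing $W$.

**Proposition 3.4.** *For every $\gamma>0$ there is a finite set $S\subseteq Q$ such that, for every finite set $S'\subseteq Q$, there is a continuous map $R:\Theta\times\Delta(S')^A\to\Delta(S)^A$ with*
$$W(p,R(p,\nu))\le W(p,\nu)+\gamma. \tag{6}$$

**Proof.** Let $\eta=\gamma/(4km+3)$. For $\lambda>0$, set
$$\Phi_c^\lambda(\boldsymbol u)=\max_{\boldsymbol v\in Q^k}\big\{\Phi_c(\boldsymbol v)-\lambda\|\boldsymbol u-\boldsymbol v\|\big\}.$$
This function is Lipschitz in $\boldsymbol u$ and definable in $(\lambda,\boldsymbol u)$, and $\Phi_c\le\Phi_c^\lambda\le1$. By upper semicontinuity, it converges pointwise to $\Phi_c$ as $\lambda\to\infty$. Define $W^\lambda$ and $g^\lambda_{i,a}$ as above, with $\Phi_c^\lambda$ in place of $\Phi_c$.

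*Step 1: a number of atoms independent of $\lambda$.* For each $i$, apply Proposition 2.1(3) to the family of sets
$$\big\{(c_{-i},\boldsymbol u_{-i}):\Phi^\lambda_{(a,c_{-i})}(u,\boldsymbol u_{-i})>s\big\},$$
with parameters $(a,u,\lambda,s)$, and integrate over $s\in[0,1]$. We obtain $M$ such that every function $g^\lambda_{i,a}(\cdot\,;p,\nu)$ is uniformly within $\eta$ of an average of $M$ functions of the form $\Phi^\lambda_{(a,c_{-i})}(\cdot,\boldsymbol u_{-i})$.

The marginal slices of all these averages form a definable family, with $\lambda$ among the parameters. By Proposition 2.1(2), their variations have a common bound $V$. Partial minimization does not increase uniform distances. Hence Lemma 2.2 gives $n$ and $\zeta_1,\dots,\zeta_n$ such that (1) holds for $g=g^\lambda_{i,a}(\cdot\,;p,\nu)$, for all $\lambda,i,a,p,\nu$.

*Step 2: the set $S$.* Let $Z=(Q^n)^A$. For $z\in Z$, let $\nu[z]_{i,a}$ give mass $1/n$ to each of $z_{i,a,1},\dots,z_{i,a,n}$. Then $W(p,\nu[z])$ is the convex combination, with coefficients $n^{-k}\prod_ip_{i,c_i}$, of the finitely many functions
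$$f_{c,\boldsymbol j}(z)=\Phi_c(z_{1,c_1,j_1},\dots,z_{k,c_k,j_k}),\qquad \boldsymbol j\in\{1,\dots,n\}^k.$$
Let $r$ be given by Lemma 2.3 for these functions. Choose a finite set $S\subseteq Q$ and a continuous partition of unity $(\chi_s)_{s\in S}$ on $Q$ such that $\chi_s(u)=0$ when $\|u-s\|>r$.

*Step 3: the map $R$.* Given $S'$, fix $\lambda$ so large that $\Phi_c^\lambda\le\Phi_c+\eta$ on $(S')^k$ for all $c$. Start from $(p,\nu)\in\Theta\times\Delta(S')^A$. For $i=1,\dots,k$ in turn, replace each $\nu_{i,a}$ by the measure giving mass $1/n$ to each point $\zeta_j(g^\lambda_{i,a})$, where $g^\lambda_{i,a}$ is computed at the current profile. By (1) and (5), each turn increases $W^\lambda$ by at most $4m\eta$. We end at a profile $\nu[z]$, where $z=z(p,\nu)\in Z$ is continuous because the $\Phi^\lambda_c$ are Lipschitz, and
$$W^\lambda(p,\nu[z])\le W(p,\nu)+(4km+1)\eta. \tag{7}$$

Let $\hat f_{c,\boldsymbol j}$ be defined like $f_{c,\boldsymbol j}$ with $\Phi^\lambda_c$ in place of $\Phi_c$, and let $\rho$ be the corresponding map of Lemma 2.3. Define the continuous map $R$ by
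$$R(p,\nu)_{i,a}(\{s\})=\frac1n\sum_{j=1}^n\chi_s\big(\rho(z)_{i,a,j}\big).$$
Fix $c$, $\boldsymbol j$ and points $s_i\in S$ with $\chi_{s_i}(\rho(z)_{i,c_i,j_i})>0$ for all $i$. Replacing these $k$ entries of $\rho(z)$ by $s_1,\dots,s_k$ gives a point $z'$ with $\|z'-\rho(z)\|\le r$. By (2),
$$\Phi_c(s_1,\dots,s_k)=f_{c,\boldsymbol j}(z')\le\hat f_{c,\boldsymbol j}(z)+2\eta.$$
Averaging gives $W(p,R(p,\nu))\le W^\lambda(p,\nu[z])+2\eta$. Together with (7), this proves (6). □

**Proof of Theorem 3.3.** Let $0<\gamma<1$, take $S$ from Proposition 3.4, and consider the compact convex set $\Sigma=\Theta\times\Delta(S)^A$.

On $\Sigma$, the number $g_{i,a}(u)$ is a convex combination of the entries of the vector
$$\big(\Phi_{(a,c_{-i})}(u,\boldsymbol s)\big)_{c_{-i},\ \boldsymbol s\in S^{k-1}},$$
with coefficients that are continuous in $(p,\nu)$ and independent of $u$. In particular, $\inf_Qg_{i,a}$ is continuous on $\Sigma$. As $u$ varies, these vectors form a bounded subset of a finite-dimensional space, which has a finite $\gamma$-net. So there is a finite set $S'\supseteq S$ with
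$$\min_{S'}g_{i,a}\le\inf_Qg_{i,a}+\gamma\qquad\text{on }\Sigma,\text{ for all }(i,a).$$
Let $R$ be the map associated with $S'$.

For a function $v$ on a finite set, let $\operatorname{sel}(v)$ be the probability vector proportional to $(\min v+\gamma-v)_+$. It is continuous in $v$ and is supported where $v\le\min v+\gamma$. For $(p,\nu)\in\Sigma$, put
$$\xi_{i,a}=\operatorname{sel}\big(g_{i,a}|_{S'}\big),\qquad e_{i,a}=b_{i,a}\inf_Qg_{i,a}+\psi_i(a,p_{-i}),\qquad p_i'=\operatorname{sel}\big((e_{i,a})_{a\in C_i}\big).$$
With $\tau=\sqrt\gamma$, the map
$$(p,\nu)\mapsto\big(p',\,R(p,(1-\tau)\nu+\tau\xi)\big)$$
is continuous from $\Sigma$ to itself. By Brouwer's theorem it has a fixed point $(p,\nu)$.

At this point, set
$$d_{i,a}=\int g_{i,a}\,d\nu_{i,a}-\inf_Qg_{i,a}\ge0,\qquad D=\sum_{(i,a)\in A}p_{i,a}d_{i,a},$$
and let $w(t)=W(p,(1-t)\nu+t\xi)$. The function $w$ is the restriction to the diagonal of a multi-affine function from $[0,1]^k$ to $[0,1]$, so $|w''|\le2k^2$. Since $\int g_{i,a}\,d\xi_{i,a}\le\inf_Qg_{i,a}+2\gamma$, formula (5) gives $w'(0)\le2k\gamma-D$. The fixed point property and (6) now yield
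$$w(0)\le w(\tau)+\gamma\le w(0)+\tau(2k\gamma-D)+k^2\tau^2+\gamma.$$
Hence $D\le2k\gamma+(k^2+1)\sqrt\gamma$.

In game (4), the infimum of the cost of leader $i$ over all his deviations is $\min_ae_{i,a}$. Since $p_i=p_i'$, his actual cost is
$$\sum_ap_{i,a}(e_{i,a}+b_{i,a}d_{i,a})\le\min_ae_{i,a}+\gamma+D\max_ab_{i,a}.$$
For small $\gamma$, the profile $(p,\nu)$ is therefore a $\delta/3$-equilibrium of (4). □

We now return to CF games, where all the assumptions bear directly on the data.

**Theorem 3.5.** *Assume that the leaders have a common index $\Pi$ and that $H_1,\dots,H_k$, $Y$, $K$, $F$ and $\Pi$ are definable. Then, for every $\delta>0$, the game $(\mathscr P_1,\dots,\mathscr P_k)$ has a finitely supported $\delta$-equilibrium.*

**Proof.** The function $\Phi(\boldsymbol x)=\max_{y\in\mathcal M(\boldsymbol x)}\Pi(\boldsymbol x,y)$ is bounded, definable and upper semicontinuous. Since $\beta_i\ge0$, we have $\mathscr P_i=\beta_i\Phi+\Psi_i$, and Theorem 3.3 applies. □

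**Remark 3.6.** The proof uses only that $\mathcal M$ is closed, definable and nonempty-valued. So it also applies to the Nash equilibrium map of several followers, whenever that map has these three properties. □

The viscosity solutions of [13, Definition 3.12] are cluster points of minimizers of a regularized potential. With a nonconvex follower the regularized infimum need not be attained, even when a potential exists. We therefore replace minimizers by approximate equilibria.

**Definition 3.7.** A mixed profile $\bar\sigma$ is a *mixed pessimistic viscosity solution* if, for every sequence $(\varepsilon_n)_n$ of positive numbers decreasing to zero, there are finitely supported profiles $\sigma^n$ and numbers $\delta_n\to0$ such that:

$(V_1)$ $\sigma^n$ converges weakly to $\bar\sigma$;

$(V_2)$ $\sigma^n$ is a $\delta_n$-equilibrium of $(\mathscr P_1^{\varepsilon_n},\dots,\mathscr P_k^{\varepsilon_n})$;

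$(V_3)$ for each $i$, the sequences $\mathscr P_i^{\varepsilon_n}(\sigma^n)$ and $\inf_{x_i}\mathscr P_i(x_i,\sigma^n_{-i})$ converge to the same limit.

Condition $(V_3)$ says that each leader asymptotically attains his security value against the others in the original game. Since $\mathscr P_i\le\mathscr P_i^\varepsilon$, it implies approximate solvability. Thus the games constructed in Sections 4 and 5 have no such solution.

**Theorem 3.8.** *Under the assumptions of Theorem 3.5, there exists a mixed pessimistic viscosity solution.*

**Proof.** Let $\mu^j$ be a finitely supported $1/j$-equilibrium. Passing to a subsequence, we may assume that $\mu^j$ converges weakly to some $\bar\sigma$ and that each sequence $\mathscr P_i(\mu^j)$ converges. Since the supports are finite, there are $\alpha_j>0$ such that $\mathscr P_i^\varepsilon(\mu^j)\le\mathscr P_i(\mu^j)+1/j$ for all $i$ and all $\varepsilon\le\alpha_j$.

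Given $(\varepsilon_n)_n$, let $j(n)$ be the largest $j\le n$ with $\varepsilon_n\le\alpha_j$, or $1$ if there is none. Then $j(n)\to\infty$. For $\sigma^n=\mu^{j(n)}$ and $n$ large,
$$\inf_{x_i}\mathscr P_i(x_i,\sigma^n_{-i})\le\mathscr P_i(\sigma^n)\le\mathscr P_i^{\varepsilon_n}(\sigma^n)\le\inf_{x_i}\mathscr P_i(x_i,\sigma^n_{-i})+\frac2{j(n)}.$$
This gives $(V_3)$, and also $(V_2)$ because $\mathscr P_i\le\mathscr P_i^{\varepsilon_n}$. Condition $(V_1)$ holds by construction. □

## 4. Necessity of a common index

One may ask whether the weights in (3) could have different signs or depend on the rivals' strategies, or whether the costs could be different increasing functions of the index. The next theorem shows that, for three or more leaders, no proper extension of this kind is robust. A necessity result of a similar type, for pure equilibria of cost sharing games, is given in [9].

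**Theorem 4.1.** *Let $k\ge3$. Assume that $H_i$, $Y$ and $L_i$ are semialgebraic, that each $H_i$ is convex with more than one point, and that $L_i(\boldsymbol x,\cdot)$ is nonconstant on $Y$ for every $i$ and $\boldsymbol x$. The following are equivalent:*

(a) *the leaders have a common index;*

(b) *for all nonempty compact semialgebraic sets $H_i'\subseteq H_i$, all continuous functions $\Psi_i'$ on $H'=\prod_iH_i'$ and every continuous semialgebraic function $F$ on $H'\times Y$, the CF game on $H'$ with leaders' costs $L_i+\Psi_i'$, follower's cost $F$ and $K\equiv Y$ is approximately solvable.*

**Proof.** The function $o_i(\boldsymbol x)=\max_YL_i(\boldsymbol x,\cdot)-\min_YL_i(\boldsymbol x,\cdot)$ is positive, continuous and semialgebraic. Under (a), the weights are positive and $\beta_1(x_1)/\beta_2(x_2)=o_1(\boldsymbol x)/o_2(\boldsymbol x)$. Hence $\beta_1$ is semialgebraic, and $L_1/\beta_1$ is a semialgebraic common index. Theorem 3.5 then gives (b).

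Assume now that (a) fails.

*Step 1: two independent increments.* For $i\ne j$, call *$(i,j)$-increment at $\boldsymbol x$* any vector
$$\Big(\big(L_i(\boldsymbol x,\tilde y)-L_i(\boldsymbol x,y)\big)_+,\ \big(L_j(\boldsymbol x,\tilde y)-L_j(\boldsymbol x,y)\big)_+\Big),\qquad y,\tilde y\in Y.$$
We claim that, for some distinct $i,j,l$, there are two linearly independent $(i,j)$-increments at profiles that differ at most in the $l$-th component.

Suppose not. The $(i,j)$-increments at a given $\boldsymbol x$ then lie on one line through the origin. This line is not an axis, because $o_i,o_j>0$. Using both $(y,\tilde y)$ and $(\tilde y,y)$, we see that its slope is $o_j/o_i$ and that $L_j-(o_j/o_i)L_i$ is independent of $y$. Moreover, the slope does not depend on $x_l$ for $l\neq i,j$, so $o_j/o_i=\lambda_{ij}(x_i,x_j)$.

Fix $\bar x_2\in H_2$, and put $\beta_1(x_1)=1/\lambda_{12}(x_1,\bar x_2)$ and $\beta_j=\beta_1o_j/o_1$. For $j\ge3$, the identity $\lambda_{1j}=\lambda_{12}\lambda_{2j}$ at $x_2=\bar x_2$ gives $\beta_j=\lambda_{2j}(\bar x_2,x_j)$. The function $\beta_2=\beta_1\lambda_{12}=\beta_3\lambda_{32}$ depends only on $(x_1,x_2)$ and also only on $(x_2,x_3)$, hence only on $x_2$. So (3) holds with $\Pi=L_1/\beta_1$, a contradiction.

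After renumbering, we have independent $(1,2)$-increments $d^+$ and $d^-$. They come from triples $(\boldsymbol x^\pm,y^\pm,\tilde y^\pm)$, where $\boldsymbol x^+$ and $\boldsymbol x^-$ differ at most in the third component. Both coordinates of $d^++d^-$ are positive.

*Step 2: a version of Wald's largest number game* [25]. Choose integers $n^\pm$ such that $n^+d^++n^-d^-$ has negative first coordinate and positive second coordinate, and choose an integer $N>|n^\pm|$. On $[0,1]^2$, define the upper semicontinuous functions
$$N^\pm(t_1,t_2)=\begin{cases}N+n^\pm&\text{if }t_2<t_1<1,\\ N&\text{if }t_1<t_2<1,\\ 2N&\text{if }t_1=t_2<1,\\ 3N&\text{if exactly one }t_i\text{ equals }1,\\ 4N&\text{if }t_1=t_2=1.\end{cases}$$
Consider the two-player game with cost vector $\Gamma=(N^+d^++N^-d^-)/(8N)$. The cost $\Gamma_1$ is minimal exactly on the first region, and $\Gamma_2$ exactly on the second.

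The strategy $t_i=1$ is worse than $t_i=0$ by a fixed margin, so it has probability $O(\delta)$ in a $\delta$-equilibrium. By letting $t_1\uparrow1$, player 1 can then approach the cost $\min\Gamma_1+O(\delta)$. Hence the first region has probability $1-O(\delta)$. By the same argument for player 2, so has the second. Thus $\Gamma$ has no $\delta_0$-equilibrium for some $\delta_0\in\,]0,1[$.

*Step 3: the CF game.* Let $\Omega=\{+,-\}\times\{1,\dots,4N\}$ and $\kappa>0$. We choose the strategy sets as follows:

- $H_1'$ consists of $8N$ disjoint segments within distance $\kappa$ of $x_1^+$, labelled by $a\in\Omega$ and each parametrized by $t_1\in[0,1]$;
- $H_2'$ is one segment within distance $\kappa$ of $x_2^+$, parametrized by $t_2\in[0,1]$;
- $H_3'$ consists of $8N$ points labelled by $\omega\in\Omega$, where the point $(\pm,j)$ is within distance $\kappa$ of $x_3^\pm$;
- $H_l'=\{x_l^+\}$ for $l>3$.

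For $\omega=(\pm,j)$, set $\mathcal M(\boldsymbol x)=\{y^\pm,\tilde y^\pm\}$ if $j\le N^\pm(t_1,t_2)$, and $\mathcal M(\boldsymbol x)=\{y^\pm\}$ otherwise. The graph of $\mathcal M$ is compact and semialgebraic, and $\mathcal M$ is the argmin map of the distance $F$ to this graph. For $i=1,2$, uniformly as $\kappa\to0$,
$$\max_{y\in\mathcal M(\boldsymbol x)}L_i(\boldsymbol x,y)=L_i(\boldsymbol x^\pm,y^\pm)+\mathbf 1_{\{j\le N^\pm(t_1,t_2)\}}\,d_i^\pm+o(1).$$
The uniform average of this quantity over $\omega$ equals a constant plus $\Gamma_i(t_1,t_2)+o(1)$.

We force $\omega$ to be almost uniform by a high-stakes matching game, as in [5]. Let $\Psi_3'=-\Psi_1'=\Lambda\mathbf 1_{\{a=\omega\}}$, and let the other $\Psi_i'$ vanish. In a $\delta_0/2$-equilibrium of the CF game, the laws of $a$ and $\omega$ form an $O(1/\Lambda)$-equilibrium of the zero-sum game $\mathbf 1_{\{a=\omega\}}$, whose only equilibrium is uniform. So the law of $\omega$ is arbitrarily close to uniform when $\Lambda$ is large.

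The variable $\omega$ is independent of $(x_1,x_2)$, and a change of $t_1$ that keeps $a$ does not affect $\Psi_1'$. For small $\kappa$ and large $\Lambda$, the laws of $t_1$ and $t_2$ would therefore form a $\delta_0$-equilibrium of $\Gamma$. This contradicts Step 2, so (b) fails. □

The third leader is used as a source of randomness, and we do not claim this characterization for $k=2$.

## 5. A smooth follower without approximate solutions

In a weighted potential game, any almost minimum point of the pessimistic potential is an approximate equilibrium, and no definability is needed. Without a potential, smoothness cannot replace definability in Theorem 3.5.

**Theorem 5.1.** *There is a CF game that is not approximately solvable and has the following properties: $k=2$; $H_1$ and $H_2$ are boxes; $K\equiv Y$ is an interval; $L_1=y+\Psi(\boldsymbol x)$ and $L_2=y$, with $\Psi$ continuous and semialgebraic; $F$ is of class $C^\infty$ and convex in $y$.*

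The construction is inspired by the Lipschitz maps without approximate fixed points of Lin and Sternfeld [15]. The task is to obtain such a map as a best reply while keeping all the noncompactness in the common cost.

**Proof.** *Step 1: a game on a cone.* Let $X$ be the set of points $(r,\theta)\in[0,1]\times[0,+\infty[$, with all points having $r=0$ identified. It carries the metric $d$ given by
$$d^2=r^2+r'^2-2rr'\cos\big(\min\{|\theta-\theta'|,\pi\}\big).$$
This is a closed ball in the Euclidean cone over a half-line, so it is a complete CAT(0) space [4, Theorem II.3.14], of diameter 2. In particular, $d^2(\cdot,b)$ is strongly convex along geodesics, with the Euclidean constant. By the variance inequality [23, Proposition 4.4], each probability measure $\mu$ on $X$ has a barycenter $b$ with
$$\int d^2(x,z)\,d\mu(x)\ge\int d^2(x,b)\,d\mu(x)+d^2(b,z)\qquad\forall z\in X. \tag{8}$$

Put $o=(1,0)$, $\bar\theta=\min\{\theta,\pi\}$, $\chi(r)=\min\{1,(4r-1)_+\}$ and $s(r)=\max\{-1,4r-3\}$. For $x=(r,\theta)$ and $b=(r_b,\theta_b)$, define
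$$\psi(x,b)=\frac{1-\chi(r_b)}2\,d^2(x,o)-\chi(r_b)\big\langle(1+\mathrm i s(r_b))e^{\mathrm i\theta_b},\,re^{\mathrm i\theta}\big\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the real scalar product of $\mathbb C$. Note that $d^2(x,o)=r^2+1-2r\cos\bar\theta$. The map $x\mapsto re^{\mathrm i\theta}$ is 1-Lipschitz, and $\chi$ vanishes near $0$. Hence $\psi$ is Lipschitz, with constant at most 2 in $x$. Consider the game on $X\times X$ with costs
$$c_1=32d^2+\psi,\qquad c_2=32d^2.$$

*Step 2: the best reply of player 1.* We claim that there are $\gamma>0$ and a map $T:X\to X$ with
$$d(Tb,b)\ge\gamma,\qquad c_1(x,b)\ge c_1(Tb,b)+d^2(x,Tb)\qquad\forall x,b\in X. \tag{9}$$

If $r_b<1/4$, then $c_1(\cdot,b)=32d^2(\cdot,b)+d^2(\cdot,o)/2$ is strongly convex. Its minimum point $Tb$ lies on the geodesic from $b$ to $o$, at distance $d(b,o)/65\ge3/260$ from $b$. This gives (9) for such $b$.

Let $r_b\ge1/4$, and let $U$ be the closed ball of radius $1/8$ about $b$. The map $x\mapsto re^{\mathrm i\theta}$ is an isometry of $U$ onto a convex planar set, so $\psi(\cdot,b)$ is convex on $U$. Let $Tb$ minimize $c_1(\cdot,b)$ over $U$. Strong convexity gives the second inequality in (9) for $x\in U$. For all $x\in X$ we have
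$$c_1(x,b)-c_1(b,b)\ge32d^2(x,b)-2d(x,b). \tag{10}$$
Hence $d(Tb,b)\le1/16$. For $x\notin U$, the right side of (10) is at least $16d^2(x,b)\ge d^2(x,Tb)$, so the second inequality in (9) holds on all of $X$.

Next we show that $Tb\ne b$. Write a tangent vector at $b$ as a complex number, whose real and imaginary parts are its radial and angular components. Minus the gradient of $c_1(\cdot,b)$ at $b$ is
$$v=(1-\chi(r_b))\big(e^{-\mathrm i\bar\theta_b}-r_b\big)+\chi(r_b)\big(1+\mathrm i s(r_b)\big).$$
In each of the following cases, a feasible motion decreases the cost.

- If $r_b<1/2$ and $\theta_b>0$, every direction is feasible and $v\ne0$. Indeed, $\operatorname{Im}v<0$ when $\chi(r_b)>0$, and $|v|\ge1-r_b$ when $\chi(r_b)=0$.
- If $r_b<1/2$ and $\theta_b=0$, or if $1/2\le r_b<1$, then $\operatorname{Re}v>0$ and $r$ can be increased.
- If $r_b=1$, then $\operatorname{Im}v=1$ and $\theta$ can be increased.

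Thus the continuous function $b\mapsto c_1(b,b)-\min_Xc_1(\cdot,b)$ is positive on $\{r_b\ge1/4\}$. For $\theta_b\ge2\pi$ it is $2\pi$-periodic in $\theta_b$, because the minimum is attained in $U$, where $\bar\theta=\pi$. So it has a positive lower bound. By (10) it is at most $2d(Tb,b)$, which completes the proof of (9).

*Step 3: no approximate equilibria on $X$.* Let $(\mu,\mu')$ be a $\delta$-equilibrium of $(c_1,c_2)$, and let $b$ be the barycenter of $\mu$. By (8) and the deviation of player 2 to $b$, we have $32\int d^2(b,\cdot)\,d\mu'\le\delta$. Hence $c_1(x,\mu')=c_1(x,b)+O(\sqrt\delta)$, uniformly in $x$. Using (8), (9) and the deviation of player 1 to $Tb$, we get
$$\gamma^2\le d^2(b,Tb)\le\int d^2(x,Tb)\,d\mu(x)\le\delta+O(\sqrt\delta).$$
This is impossible for small $\delta$.

*Step 4: the CF game.* Let $H_1=H_2=[0,1]^2\times[-1,1]^3$, with points $(r,u,\zeta,\xi)$, where $\zeta\in[-1,1]^2\subseteq\mathbb C$. For $u>0$, put $\theta=1/u-1$. For $\kappa>0$, the set
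$$B=\big\{u>0,\ |\zeta-e^{\mathrm i\theta}|<\kappa,\ |\xi-\cos\bar\theta|<\kappa\big\}$$
is open in $H_1$, and $q(r,u,\zeta,\xi)=(r,\theta)$ maps it continuously onto $X$. Define
$$\Psi(\boldsymbol x)=\frac{1-\chi(r_2)}2\,(r_1^2+1-2r_1\xi_1)-\chi(r_2)\big\langle(1+\mathrm i s(r_2))\zeta_2,\,r_1\zeta_1\big\rangle.$$
This function is continuous and semialgebraic, and $|\Psi|\le3$. On $B\times B$ it equals $\psi(qx_1,qx_2)+O(\kappa)$.

Let $\Phi(\boldsymbol x)=32d^2(qx_1,qx_2)\le128$ on $B\times B$, and let $\Phi(\boldsymbol x)=200\cdot\#\{i:x_i\notin B\}$ elsewhere. Then $\Phi$ is upper semicontinuous, so the set $\{(\boldsymbol x,y):\boldsymbol x\in H,\ 0\le y\le\Phi(\boldsymbol x)\}$ is closed. It is therefore the zero set of a $C^\infty$ function $g\ge0$ on $\mathbb R^{11}$. Take $Y=[0,400]$ and
$$F(\boldsymbol x,y)=\int_0^y(y-t)\,g(\boldsymbol x,t)\,dt.$$
The function $F$ is smooth and convex in $y$, and $\mathcal M(\boldsymbol x)=[0,\Phi(\boldsymbol x)]$. Thus $\mathscr P_1=\Phi+\Psi$ and $\mathscr P_2=\Phi$.

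Replacing a strategy outside $B$ by one in $B$ lowers the leader's cost by at least $66$. So in a $\delta$-equilibrium each leader gives mass $O(\delta)$ to the complement of $B$. Conditioning on $B$ and applying $q$ produces an $O(\delta+\kappa)$-equilibrium of $(c_1,c_2)$. For small $\kappa$ and $\delta$, this contradicts Step 3. □
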